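# Proof of a Sharp Threshold for Partly Symmetric Stationary Policies in an Asymmetric Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Zinkevich and Balch (2001a) bound the value lost by a symmetric policy in a Markov decision process (MDP) that is only nearly symmetric. When the transitions are symmetric and equivalent rewards differ by at most $\Delta R$, their bound is $\Delta R/(1-\gamma)$. They measure the asymmetry of a transition function by the mass that a family of distributions fails to share. In this note we apply that measure to the *policy*, and ask how much of the bound a policy of asymmetry $\eta$ can save.

At each step, such a policy follows a symmetric rule with probability $1-\eta$ and is otherwise free. One might expect it to save a fraction $\eta$ of the bound. We consider finite discounted MDPs and stationary policies, judged at their worst starting state, and prove the following about the worst case.

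- If the symmetry comes from a group of order two, the fraction saved is exactly $\eta$.
- If it comes from a group of order $k\ge2$, the fraction saved is positive if and only if
$$\eta>\eta_k=\frac{\sqrt{k-1}-1}{\sqrt{k-1}+1}.$$
To halve the bound, the shared mass $1-\eta$ must fall to order $1/k$, and this suffices.
- For the general symmetries of Zinkevich and Balch, no fraction is saved at any $\eta<1$, even when every class has two states.

The positive results hold for every discount factor. They also allow asymmetric transitions, with the first-order bound (1) below as the benchmark. The negative results use symmetric transitions and $\gamma$ near 1, and they place no limit on the range of the rewards. We proceed in three stages:

1. Introduce a concave map, called a certificate, that bounds the optimal values on a class of states by the achieved values on that class.
   - (a) Show that every certificate yields a policy.
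   - (b) Give a linear certificate, and a nonlinear one that works for all $\eta>\eta_k$.
2. Reverse the construction.
   - (a) Show that a guarantee valid in every MDP yields a similar concave map.
   - (b) Show that the Jacobian of this map has Birkhoff contraction coefficient at most $\eta$.
3. Integrate this constraint to obtain the lower bounds.

Earlier loss bounds concern policies that respect the symmetry or abstraction exactly (Ravindran & Barto, 2004; Abel et al., 2016; Bou Chaaya & Bennis, 2026), and the underlying comparison of two MDPs was made tight by Lobel and Parr (2024). Partly symmetric policies are used by Finzi et al. (2021) and Park et al. (2025). The latter also prove that the optimal values are nearly symmetric. Petrache and Trivedi (2023) relate the asymmetry of a model to its error in supervised learning. We know of no earlier bound on the value of a policy in terms of its own asymmetry.

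The nearest relatives of our lower bounds are impossibility theorems for consistent choice (Kalai & Megiddo, 1980) and for policies that are exactly optimal from every start under model uncertainty (Benyamine et al., 2026). Turning a sharp inequality into the existence of a special concave function is the method of Burkholder (1984).

## 2 Partly Symmetric Policies

Let $(\mathcal S,\mathcal A,T,R)$ be a finite MDP with discount factor $\gamma\in[0,1)$ and reward range $|R|=\max R-\min R$. All policies are stationary and may randomize. The *loss* of a policy $\pi$ is $\max_s(V^*(s)-V_\pi(s))$.

A symmetry $(E_{\mathcal S},E_{\mathcal A})$ consists of equivalence relations on states and on state-action pairs (Zinkevich & Balch, 2001b). Equivalent pairs have equivalent states, and each action at a state has an equivalent at every equivalent state. For a class $P$ of pairs, write $\pi(P|s)=\sum_{a:(s,a)\in P}\pi(a|s)$.

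**Definition 1** *A policy $\pi$ is **$\eta$-asymmetric** if, for every class $C$ of states,*
$$\sum_P\min_{s\in C}\pi(P|s)\ge1-\eta .$$

This is Definition 2 of Zinkevich and Balch (2001a), applied to actions and read as an upper bound. The sum is a Doeblin coefficient (see Makur & Singh, 2023).

Now let a group $G$ of order $k\ge2$ act on $\mathcal S$ and on $\mathcal A$. Its orbits form a symmetry. Put
$$\Delta R=\max_{g,s,a}|R(gs,ga)-R(s,a)|,\qquad \delta=\max_{g,s,a}\frac12\sum_{s'}|T(gs,ga,gs')-T(s,a,s')|,$$
$$L=\frac{\Delta R}{1-\gamma}+\frac{\gamma\,\delta\,|R|}{(1-\gamma)^2}.\tag{1}$$
When $\delta=0$, this is exactly the bound of Zinkevich and Balch.

**Definition 2** *The **price** $c_G(\eta)$ is the infimum of the numbers $c$ such that every finite MDP with an action of $G$ has, for every $\gamma$, an $\eta$-asymmetric policy with loss at most $cL$.*

Throughout, $0\le\eta<1$ and
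$$\kappa=\frac{1-\eta}{1+\eta},\qquad \theta=\frac{(k-1)\kappa}{1+(k-1)\kappa}.$$
Observe that $2\kappa/(1+\kappa)=1-\eta$, and that $\eta>\eta_k$ if and only if $(k-1)\kappa^2<1$.

We identify $G$ with $\{1,\dots,k\}$, with 1 the identity. In $\mathbb R^k$, the unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and inequalities are coordinatewise. Let
$$D=\{v\in\mathbb R^k:\max v-\min v\le1\}.$$

## 3 Upper Bounds: From Certificates to Policies

Why not mix an optimal policy into a symmetric one with weight $\eta$? Suppose that the optimal policy collects its advantage only after $n$ consecutive departures from the symmetric one. The mixture completes them with probability $\eta^n$, and so it saves almost nothing. The shared part of the policy must be chosen with the free part in mind. We choose it so as to maintain an inequality $V^*\le F(V_\pi)$ on every orbit.

**Definition 3** *An **$\eta$-certificate** is a smooth map $F$ from a neighborhood of $D$ to $\mathbb R^k$ with the following properties on $D$.*

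- *(C1) Each $F_i$ is concave, $F(v+t\mathbf 1)=F(v)+t\mathbf 1$ for all real $t$, and $F$ commutes with permutations of the coordinates.*
- *(C2) The Jacobian $\Lambda_{jl}=\partial_lF_j$ has positive entries, and for every probability vector $w$,*
$$\sum_j\min_l\frac{w_j\Lambda_{jl}}{\sum_iw_i\Lambda_{il}}\ge1-\eta .$$

*Its **gain** is $F_1(e_1)-F_1(\mathbf 1-e_1)$.*

**Lemma 1** *If there is an $\eta$-certificate with gain $1-c$, then $c_G(\eta)\le c$.*

Proof:
If $L=0$, then $Q^*$ is invariant under $G$ and a symmetric policy is optimal. Otherwise, scale the rewards so that $L=1$.

Add a constant to $F$ so that $F_1(e_1)=1$, and hence $F_1(\mathbf 1-e_1)=c$. The map $F$ is monotone on the convex set $D$. Every $v\in D$ satisfies $v\le v_1\mathbf 1+\mathbf 1-e_1$, so
$$F_1(v)\le v_1+c.\tag{2}$$

*A family of policies.* Choose a representative $x$ of each orbit of states. For each $j\in G$, choose $a_{x,j}$ so that $ja_{x,j}$ is an optimal action at $jx$. Given a distribution $\mu_x$ on $G$ for each $x$, let $V$ be the unique solution of
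$$V(s)=(1-\eta)\max_{g:\,gx=s}\sum_j\mu_x(j)\,Q(gx,ga_{x,j})+\eta\max_aQ(s,a).\tag{3}$$
Here $x$ is the representative of $s$, and $Q(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')$. The right side is a $\gamma$-contraction, so $V$ exists and depends continuously on $\mu$.

Selecting maximizers in (3) gives a policy whose value is $V$. This policy is $\eta$-asymmetric, because $(gx,ga_{x,j})$ is equivalent to $(x,a_{x,j})$.

The range of $V$ is at most $|R|/(1-\gamma)$. So, for all $g,s,a$,
$$\Big|Q(gs,ga)-R(s,a)-\gamma\sum_{s'}T(s,a,s')V(gs')\Big|\le(1-\gamma)L=1-\gamma,\tag{4}$$
and the left side vanishes when $g=1$. Let $d=\max_{g,s}|V(gs)-V(s)|$. By (4), $|Q(gs,ga)-Q(s,a)|\le1-\gamma+\gamma d$. By (3), $d\le1-\gamma+\gamma d$, so $d\le1$. Therefore the vectors
$$\hat V(s)=(V(gs))_{g\in G},\qquad \hat Q(s,a)=(Q(gs,ga))_{g\in G}$$
lie in $D$.

Define $f(s)=F_1(\hat V(s))$ and $E=\max_s(V^*(s)-f(s))$. Because $F$ commutes with permutations,
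$$F_g(\hat V(s))=f(gs),\qquad F_g(\hat Q(s,a))=F_1(\hat Q(gs,ga)).$$
By (2), it is enough to find $\mu$ for which $E\le0$.

*One step of the MDP.* Put $r=\frac{R(s,a)}{1-\gamma}\mathbf 1-(\mathbf 1-e_1)$. Then $r\in D$ and $F_1(r)=R(s,a)/(1-\gamma)$. By (4),
$$\hat Q(s,a)\ge(1-\gamma)r+\gamma\sum_{s'}T(s,a,s')\hat V(s').$$
Monotonicity and concavity now give
$$F_1(\hat Q(s,a))\ge R(s,a)+\gamma\sum_{s'}T(s,a,s')f(s')\ge Q^*(s,a)-\gamma E.\tag{5}$$

*The choice of $\mu$.* Introduce a second distribution $w_x$ on $G$ for each $x$. Let $\Lambda$ be the Jacobian of $F$ at $\hat V(x)$, and let $\lambda_l=\sum_iw_x(i)\Lambda_{il}$. Associate with $(\mu,w)$ the set of all $(\mu',w')$ such that, for every $x$:

- $w'_x$ is supported on the elements $j$ that maximize $V^*(jx)-f(jx)$;
- $\mu'_x(j)$ is proportional to $\min_l w_x(j)\Lambda_{jl}/\lambda_l$.

By (C2), the normalizing sum is at least $1-\eta>0$. The correspondence thus has a closed graph and nonempty convex values, and Kakutani's theorem provides a fixed point. At this fixed point, dropping the index $x$,
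$$(1-\eta)\mu(j)\lambda_l\le w(j)\Lambda_{jl}\quad\text{for all }j,l.\tag{6}$$

Write $v=\hat V(x)$ and $p^j=\hat Q(x,a_{x,j})$. Let $\bar p$ be the coordinatewise maximum of the $p^j$, and let $\Lambda_j$ be row $j$ of $\Lambda$. Equation (3) gives $v\ge(1-\eta)\sum_j\mu(j)p^j+\eta\bar p$. Together with (6), this implies
$$\lambda\cdot(\bar p-v)\le(1-\eta)\sum_j\mu(j)\,\lambda\cdot(\bar p-p^j)\le\sum_jw(j)\,\Lambda_j\cdot(\bar p-p^j).$$
Since $\lambda=\sum_jw(j)\Lambda_j$, we obtain $\sum_jw(j)\Lambda_j\cdot(p^j-v)\le0$.

On the other hand, (5) at the pair $(jx,ja_{x,j})$ and concavity give
$$V^*(jx)\le F_j(p^j)+\gamma E\le f(jx)+\Lambda_j\cdot(p^j-v)+\gamma E.$$
Averaging with weights $w$ shows that $\max_j(V^*(jx)-f(jx))\le\gamma E$. This holds on every orbit, so $E\le\gamma E$ and $E\le0$. ■

Two certificates are easy to write down. One uses the soft minimum
$$m(v)=-\tau\log\sum_l\exp(-v_l/\tau),\qquad\tau>0.$$
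This function is smooth, concave and symmetric, has positive partial derivatives, and commutes with adding constants. It lies between $\min v-\tau\log k$ and $\min v$.

**Lemma 2** $c_G(\eta)\le\min\{1,2\theta\}$.

Proof:
First take $F_i=m$ for all $i$. The rows of the Jacobian are equal, so the sum in (C2) is 1. The gain is at least $-\tau\log k$. Letting $\tau\to0$ gives $c_G(\eta)\le1$.

Next take
$$F_i(v)=\frac{v_i+\kappa\sum_{l\ne i}v_l}{1+(k-1)\kappa}.$$
This map satisfies (C1) and has gain $1-2\theta$. To check (C2), put $\ell_l=w_l+\kappa(1-w_l)\in[\kappa,1]$. The $j$th minimum is $\kappa w_j/\max_{l\ne j}\ell_l$.

Let $t$ be the largest entry of $w$. All other entries are at most $1-t$, so the sum in (C2) is at least
$$\kappa\left(\frac{t}{1-t+\kappa t}+\frac{1-t}{t+\kappa(1-t)}\right)\ge\frac{\kappa}{\kappa+2(1-\kappa)t(1-t)}\ge\frac{2\kappa}{1+\kappa}=1-\eta .$$
The first inequality is convexity of the reciprocal, with weights $t$ and $1-t$. ■

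## 4 Upper Bounds: Reaching the Threshold

The linear certificate has positive gain only when $(k-1)\kappa<1$. How can $\kappa$ be replaced by $\kappa^2$? Condition (C2) is much weaker when all columns of the Jacobian lie close to the plane spanned by $\mathbf 1$ and one other vector. We arrange this by letting each coordinate act only while it crosses a narrow window. During the crossing, it drags all the coordinates along together. The next lemma supplies the drag, using a smoothed form of the formula for the work done by a single-server queue.

**Lemma 3** *For every $M>0$ there is a smooth, bounded, symmetric function $H:\mathbb R^k\to\mathbb R$ with nonnegative partial derivatives such that*
$$\partial_lH(y)\ge M\quad\text{whenever}\quad0\le y_l+H(y)\le1 .$$

Proof:
Choose a smooth nondecreasing function $\chi$ whose derivative has compact support and is at least $2M$ on $[-1,1]$. Define
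$$X(z)=\sum_l\chi(z_l),\qquad Z(z)=\int_0^\infty\exp\big(-t-X(z-t\mathbf 1)\big)\,dt,\qquad h=-\log Z.$$
The function $h$ is smooth, bounded and symmetric, and
$$\partial_lh(z)=\frac1{Z(z)}\int_0^\infty\chi'(z_l-t)\exp\big(-t-X(z-t\mathbf 1)\big)\,dt.$$
Integrating the $t$-derivative of the exponential gives
$$1-\sum_l\partial_lh(z)=\frac{\exp(-X(z))}{Z(z)}>0.$$
So, for each $y$, the function $t\mapsto t-h(y+t\mathbf 1)$ has positive derivative and a unique zero. Call this zero $H(y)$. The function $H$ is bounded and symmetric, and it is smooth by the implicit function theorem. With $z=y+H(y)\mathbf 1$,
$$\partial_lH(y)=\frac{\partial_lh(z)}{1-\sum_j\partial_jh(z)}=\int_0^\infty\chi'(z_l-t)\exp\big(-t+X(z)-X(z-t\mathbf 1)\big)\,dt.$$
Since $X$ is nondecreasing, this is at least $\int_0^1\chi'(z_l-t)\exp(-t)\,dt$. The last integral is nonnegative, and it exceeds $M$ when $z_l\in[0,1]$. ■

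**Lemma 4** *If $(k-1)\kappa^2<1$, there is an $\eta$-certificate with positive gain.*

Proof:
Fix $\rho$ with $\kappa^2<\rho<1/(k-1)$. Since $\sqrt\rho>\kappa$, we can fix $M>0$ with
$$\frac M{M+1}\cdot\frac{2\sqrt\rho}{1+\sqrt\rho}\ge1-\eta.\tag{7}$$
Call a $k\times k$ matrix *flat* if there is a vector $b\ge0$, with $\min b\ge\rho\max b$, such that each column lies between $u$ and $(1+1/M)u$ for some
$$u=\alpha\mathbf 1+\alpha'b,\qquad\alpha>0,\quad\alpha'\ge0.$$
The coefficients may depend on the column, but $b$ may not.

*Step 1: flat matrices satisfy (C2).* Each fraction in (C2) is at least $\frac M{M+1}\,w_ju_j/(w\cdot u)$, where $u$ belongs to column $l$. If $b=0$, the sum is therefore at least $M/(M+1)$, which is enough.

Otherwise put $\zeta=b/(w\cdot b)$. Then $u_j/(w\cdot u)$ is a convex combination of 1 and $\zeta_j$. So the sum is at least $\frac M{M+1}\sum_jw_j\min\{1,\zeta_j\}$.

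Under $w$, the numbers $\zeta_j$ have mean 1 and lie in $[A\rho,A]$, where $A=\max\zeta$. Bounding the concave function $\min\{1,\cdot\}$ below by its chord on this interval gives
$$1-\sum_jw_j\min\{1,\zeta_j\}\le\frac{1+\rho-A\rho-1/A}{1-\rho}\le\frac{1-\sqrt\rho}{1+\sqrt\rho}.$$
Now (C2) follows from (7). This last estimate is the known comparison of total variation with Hilbert's projective metric (see Cohen & Fausti, 2023).

*Step 2: a map with a flat Jacobian.* Take $H$ from Lemma 3. Let $\psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $b^j$ have entry 1 in position $j$ and $\rho$ elsewhere. For $\varepsilon>0$ define
$$\Gamma(y)=\sum_j\psi(z_j)\,b^j+\varepsilon\Big(\sum_ly_l\Big)\mathbf 1,\qquad z=y+H(y)\mathbf 1 .$$
This map commutes with permutations. With $b=\sum_j\psi'(z_j)b^j$, column $l$ of its Jacobian is
$$\partial_l\Gamma=\varepsilon\mathbf 1+(\partial_lH)\,b+\psi'(z_l)\,b^l .$$
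The last term lies between 0 and $b$, and it vanishes unless $\partial_lH\ge M$. Hence the Jacobian is flat, and all its entries are at least $\varepsilon$.

Let $K=1+\sup|H|$ and $y^*=(K,-K,\dots,-K)$. At $\pm y^*$, each $\psi(z_j)$ is 1 or 0 according to the sign of the $j$th coordinate. Thus
$$\Gamma_1(y^*)-\Gamma_1(-y^*)=1-(k-1)\rho-2\varepsilon K(k-2).$$
Fix $\varepsilon$ small enough that this is positive.

*Step 3: concavity.* For $N\ge1$ put
$$\phi(t)=-K+\frac1N\log\big(1+(\exp(2KN)-1)\,t\big).$$
Then $\phi(0)=-K$, $\phi(1)=K$, $\phi(2)\le K+1$, $\phi'>0$ and $\phi''=-N(\phi')^2$. On $[0,2]^k$ define
$$\Phi(p)=\Gamma(\phi(p_1),\dots,\phi(p_k)).$$
With $B=\operatorname{diag}(\phi'(p_l))$, the Hessian of $\Phi_i$ is
$$B\big(\nabla^2\Gamma_i-N\operatorname{diag}(\partial_l\Gamma_i)\big)B .$$
Fix $N$ so that $N\varepsilon$ exceeds the operator norm of every $\nabla^2\Gamma_i$ on $[-K,K+1]^k$. Then each $\Phi_i$ is concave.

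The Jacobian of $\Phi$ is flat, because its columns are positive multiples of those of $\Gamma$. Also, $\Phi_1(e_1)>\Phi_1(\mathbf 1-e_1)$ by Step 2.

*Step 4: commuting with constants.* Fix $\beta>0$ so that $\beta\sum_j\partial_j\Phi_i\le1/(M+1)$ on $[0,2]^k$ for all $i$. Let $m$ be the soft minimum, with $\tau\log k\le1$. For $v\in D$ we have $v-m(v)\mathbf 1\in[0,2]^k$, so we may define
$$F(v)=m(v)\mathbf 1+\beta\,\Phi\big(v-m(v)\mathbf 1\big).$$
This map is smooth near $D$, and it commutes with permutations and with adding constants.

The function $(t,v)\mapsto t+\beta\Phi_i(v-t\mathbf 1)$ is jointly concave and increasing in $t$ on the convex set where $v-t\mathbf 1\in[0,2]^k$. Since $m$ is concave, so is $F_i$. This proves (C1).

Column $l$ of the Jacobian of $F$ is
$$(\partial_lm)\Big(\mathbf 1-\beta\sum_j\partial_j\Phi\Big)+\beta\,\partial_l\Phi .$$
The first term lies between $\frac M{M+1}(\partial_lm)\mathbf 1$ and $(\partial_lm)\mathbf 1$. So the Jacobian is flat, and Step 1 gives (C2).

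Finally, as $\tau\to0$ the gain tends to $\beta\big(\Phi_1(e_1)-\Phi_1(\mathbf 1-e_1)\big)>0$. Any sufficiently small $\tau$ completes the construction. ■

## 5 Lower Bounds: From Policies to Concave Maps

Could a policy obtained in some other way do better? A stationary policy behaves the same way in a subproblem however that subproblem was reached. We can therefore build new decisions on top of the subproblems that it handles worst. It is convenient to consider all such constructions at once.

**Definition 4** *A **tree** is a finite expression built by the following rules.*

- *A **leaf** is a vector $r\in D$.*
- *A **lottery** consists of two trees $x,y$ and a number $t\in[0,1]$.*
- *A **choice** is an ordered pair of trees $x,y$.*

*Where stated, we also allow a **merge**, which consists of a tree $x$ and an index $l\in G$.*

A finite set $\mathcal X$ of trees that is closed under subtrees defines an MDP with states $\mathcal X\times G$ and two actions. At a state with second coordinate $g$, the rules are:

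- A leaf $r$ is absorbing and pays $r_g$ at every step. All other rewards are zero.
- A lottery moves to $(x,g)$ with probability $t$, and to $(y,g)$ otherwise.
- A choice moves to $(x,g)$ under the first action, and to $(y,g)$ under the second.
- A merge moves to $(x,l)$.

Let $G$ act by left multiplication on the second coordinate, and trivially on the actions. Then $\Delta R\le1$. Without merges, $\delta=0$. With merges, equivalent pairs still give equal mass to every class of states, so the transition function is symmetric in the sense of Zinkevich and Balch.

The behavior of a policy at a choice is a vector $\xi\in[0,1]^k$ of probabilities for the first action. Definition 1 requires
$$\max\xi-\min\xi\le\eta.\tag{8}$$

Let $v(x)\in\mathbb R^k$ list the expected leaf rewards that the policy obtains from the $k$ states of the tree $x$. Let $u(x)$ list the largest possible ones. At a leaf both equal $r$, and at a lottery both are averaged. At a choice,
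$$u=\max\{u(x),u(y)\},\qquad v=\xi\circ v(x)+(\mathbf 1-\xi)\circ v(y),$$
where the maximum and the product $\circ$ are coordinatewise. At a merge, $u=u_l(x)\mathbf 1$ and $v=v_l(x)\mathbf 1$.

Call $c$ *attainable* if every such finite $\mathcal X$ has a policy satisfying (8) with $u-v\le c\mathbf 1$ on $\mathcal X$.

**Lemma 5** *If $c\ge0$ is not attainable, then some $\mathcal X$ has the following property. For all $\gamma$ close enough to 1, every $\eta$-asymmetric policy has loss greater than $c\,\Delta R/(1-\gamma)$.*

Proof:
Take a set $\mathcal X$ that witnesses non-attainability. The policies satisfying (8) form a compact set, so for some $c'>c$ each of them has $u_g(x)-v_g(x)\ge c'$ at some state. Every path reaches a leaf within a bounded number of steps. Hence $(1-\gamma)V_\pi\to v$ uniformly in $\pi$, and $(1-\gamma)V^*\to u$, as $\gamma\to1$. Since $\Delta R\le1$, the claim follows. ■

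**Lemma 6** *If $c$ is attainable, there is a monotone map $F:\mathbb R^k\to\mathbb R^k$, with concave coordinates and with $F(p+t\mathbf 1)=F(p)+t\mathbf 1$, such that:*

*(i) $F_i(p)\le p_i+c$ for all $p$, and $F_i(p)\ge p_i$ for $p\in D$.*

*(ii) Wherever $F$ is differentiable, its Jacobian $\Lambda$ is a stochastic matrix, and for all vectors $a,b\ge0$ and all $i,j$,*
$$(\Lambda b)_i(\Lambda a)_j\ge\kappa^2(\Lambda a)_i(\Lambda b)_j.\tag{9}$$

*(iii) If merges are allowed, $F_i(p)\le F_i(p_i\mathbf 1)$.*

Inequality (9) says that the contraction coefficient of Birkhoff (1957) is at most $(1-\kappa)/(1+\kappa)=\eta$.

Proof:
The assignments of a vector satisfying (8) to every choice form a product of compact sets. For each tree $x$, the condition $u(x)-v(x)\le c\mathbf 1$ is closed, and any finitely many of these conditions can be met together. By Tychonoff's theorem, one assignment meets them all. Fix it, and define
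$$F_i(p)=\sup\{u_i(x):x\text{ is a tree with }v(x)\le p\}.$$

The upper bound in (i) is immediate. Leaves give the lower bound in (i), and also $F_i(p)\ge\min p$ for all $p$. The map is monotone by definition, and lotteries make each $F_i$ concave. If $v(x)\le p$, then the merge of $x$ with index $i$ has $v\le p_i\mathbf 1$ and the same $u_i$. This proves (iii).

The function $t\mapsto F_i(p+t\mathbf 1)-t$ is concave and bounded on $\mathbb R$, so it is constant. Being monotone and commuting with constants, $F$ is Lipschitz, and its Jacobian is stochastic wherever it exists.

It remains to prove (9). We first show that, for any $p,q,i,j$, there is a vector $\xi\in[0,1]^k$ satisfying (8) such that $z=\xi\circ p+(\mathbf 1-\xi)\circ q$ obeys
$$F_i(z)\ge F_i(p),\qquad F_j(z)\ge F_j(q).\tag{10}$$
Take trees $x_n$ with $v(x_n)\le p$ and $u_i(x_n)\to F_i(p)$. Take trees $y_n$ with $v(y_n)\le q$ and $u_j(y_n)\to F_j(q)$. Let $\xi_n$ be the vector assigned to the choice between $x_n$ and $y_n$, and form $z_n$ from it. That choice has $v\le z_n$, so $F_i(z_n)\ge u_i(x_n)$ and $F_j(z_n)\ge u_j(y_n)$. A convergent subsequence of $\xi_n$ gives (10).

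Now let $F$ be differentiable at $p_0$, and suppose that (9) fails there. Then $(\Lambda a)_i$ and $(\Lambda b)_j$ are positive. After multiplying $b$ by a suitable positive number, we have, for some $0\le\kappa'<\kappa$,
$$(\Lambda b)_i\le\kappa'(\Lambda a)_i,\qquad(\Lambda a)_j\le\kappa'(\Lambda b)_j.\tag{11}$$
Apply (10) to $p=p_0+\varepsilon a$ and $q=p_0+\varepsilon b$. With $\alpha=\max\xi$ and $\beta=1-\min\xi$, we have
$$z\le p_0+\varepsilon(\alpha a+\beta b),\qquad\alpha+\beta\le1+\eta .$$
Let $\varepsilon\to0$ along a sequence on which $\alpha$ and $\beta$ converge. Their limits satisfy
$$\beta(\Lambda b)_i\ge(1-\alpha)(\Lambda a)_i,\qquad\alpha(\Lambda a)_j\ge(1-\beta)(\Lambda b)_j .$$
By (11), $1-\alpha\le\kappa'\beta$ and $1-\beta\le\kappa'\alpha$. Adding these gives
$$2\le(1+\kappa')(\alpha+\beta)<(1+\kappa)(1+\eta)=2,$$
a contradiction. ■

We can now read off the lower bounds. We use the standard facts that a Lipschitz function is differentiable almost everywhere, and that an almost-everywhere bound on a directional derivative bounds all increments in that direction.

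**Lemma 7** *Let $c$ be attainable. Then:*

*(a) $c\ge\theta$.*

*(b) If $k=2$, then $c\ge1-\eta$.*

*(c) If $k\ge3$ and $(k-1)\kappa^2\ge1$, then $c\ge1$.*

*(d) If $k=2$ and merges are allowed, then $c\ge1$.*

Proof:
Take $F$ from Lemma 6. Choosing $a=e_i$ and $b=e_j$ in (9) gives
$$\Lambda_{ij}\Lambda_{ji}\ge\kappa^2\Lambda_{ii}\Lambda_{jj}.\tag{12}$$
Choosing $a=\mathbf 1$ and $b=e_l$ gives $\Lambda_{il}\ge\kappa^2\Lambda_{jl}$. Hence
$$F_i-\kappa^2F_j\ \text{ is monotone for all }i,j.\tag{13}$$

(a) We may assume $c\le1$. At a point $p$ of differentiability, concavity and Lemma 6(i) give
$$F_i(p+e_i-\mathbf 1)\le F_i(p)-(1-\Lambda_{ii})\le p_i+c-(1-\Lambda_{ii}).$$
Let $p\to0$ through such points, along a sequence on which the Jacobians converge. Since $F_i(e_i-\mathbf 1)\ge0$, the limiting stochastic matrix satisfies $\Lambda_{ii}\ge1-c$ for all $i$. It also satisfies (12). Therefore
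$$kc\ge\sum_{i\ne j}\Lambda_{ij}\ge\sum_{i\ne j}\sqrt{\Lambda_{ij}\Lambda_{ji}}\ge k(k-1)\kappa(1-c),$$
which rearranges to $c\ge\theta$.

(b) At a point of differentiability, let $t=(\Lambda_{12}+\Lambda_{21})/2$. Inequality (12) reads
$$(1-\kappa^2)\Lambda_{12}\Lambda_{21}\ge\kappa^2(1-2t).$$
Since $\Lambda_{12}\Lambda_{21}\le t^2$, it follows that $t\ge\kappa(1-t)$, that is, $2t\ge1-\eta$.

The derivative of $F_1-F_2$ in the direction $e_1-e_2$ is $2(1-2t)$, which is at most $2\eta$. By Lemma 6(i), $F_1-F_2$ is at least $1-c$ at $e_1$ and at most $c-1$ at $e_2$. So $2(1-c)\le2\eta$.

(c) For a set $S\subseteq G$, write $F(S)$ for the value of $F$ at the indicator vector of $S$. Define
$$Y=\min\{F_j(S\cup\{j\})-F_j(S):\ 1\le|S|\le k-2,\ j\notin S\}\ge0 .$$
By (13), adding an element to a set of size between 1 and $k-2$ raises *every* coordinate of $F$ by at least $\kappa^2Y$.

Let $S$ and $j$ attain the minimum. We can pass from $\{j\}$ to $S\cup\{j\}$ by $|S|$ such additions, and from $S$ to $G\setminus\{j\}$ by $k-1-|S|$ of them. Since $F_j(\{j\})\ge1$ and $F_j(G\setminus\{j\})\le c$,
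$$F_j(S\cup\{j\})\ge1+|S|\kappa^2Y,\qquad F_j(S)\le c-(k-1-|S|)\kappa^2Y .$$
Subtracting gives $Y\ge1-c+(k-1)\kappa^2Y\ge1-c+Y$. So $c\ge1$.

(d) By Lemma 6(iii), $F_1(e_2)\le F_1(0)$. Since $\kappa>0$, (13) forces $F_2(e_2)\le F_2(0)$. Lemma 6(i) then gives $1\le F_2(e_2)\le F_2(0)\le c$. ■

The lemmas combine into the two main theorems.

**Theorem 1** *Let $G$ be a group of order $k\ge2$, and let $0\le\eta<1$. For stationary policies in finite discounted MDPs, the price of Definition 2 satisfies:*

1. *If $k=2$, then $c_G(\eta)=1-\eta$.*
2. *$c_G(\eta)=1$ for $\eta\le\eta_k$, and $c_G(\eta)<1$ for $\eta>\eta_k$, where*
$$\eta_k=\frac{\sqrt{k-1}-1}{\sqrt{k-1}+1}.$$
3. *For all $k$ and $\eta$,*
$$\frac{(k-1)(1-\eta)}{k-(k-2)\eta}\le c_G(\eta)\le\frac{2(k-1)(1-\eta)}{k-(k-2)\eta}.$$

*Each lower bound holds already for MDPs with two actions, a free action of $G$ on the states, and $\delta=0$, as $\gamma\to1$.*

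Proof:
The left side of part 3 equals $\theta$. Its lower bound follows from Lemmas 5 and 7(a), applied to trees without merges, and its upper bound is Lemma 2.

When $k=2$ we have $2\theta=1-\eta$, so Lemmas 2, 5 and 7(b) give part 1.

For part 2, Lemma 2 gives $c_G(\eta)\le1$. If $\eta>\eta_k$, Lemmas 1 and 4 make the inequality strict. If $\eta\le\eta_k$, equality follows from Lemmas 5 and 7(c) when $k\ge3$, and from part 1 when $k=2$. ■

**Theorem 2** *For every $\eta<1$ and $\varepsilon\in(0,1)$, there is a finite MDP with two actions and a symmetry $(E_{\mathcal S},E_{\mathcal A})$ with the following properties. Every class has two states, and the transition function is symmetric in the sense of Zinkevich and Balch. For all $\gamma$ close enough to 1, every stationary $\eta$-asymmetric policy has loss greater than*
$$(1-\varepsilon)\frac{\Delta R}{1-\gamma}.$$

Proof:
Take $k=2$ and allow merges. By Lemma 7(d), the number $1-\varepsilon$ is not attainable. Apply Lemma 5. ■

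## 6 Conclusion

What a policy gains from a little asymmetry depends on the kind of symmetry it relaxes. For a reflection, the worst-case bound falls in direct proportion to $\eta$. For the four rotations of a square, it does not move until $\eta$ passes $2-\sqrt3\approx0.27$. For all eight symmetries of the square, it does not move until $\eta$ passes about $0.45$. If equivalent states can flow into a single state, as they do at a merge, the guarantee of Zinkevich and Balch cannot be improved by a constant factor at any $\eta<1$.

These conclusions also hold if the asymmetry of a policy is measured by the largest total variation distance between the distributions $\pi(\cdot|s)$, over classes of pairs, at two equivalent states. That distance never exceeds the asymmetry of Definition 1, and in the MDPs of Section 5 the two are equal.

Several quantitative questions remain. For $k\ge3$ and $\eta>\eta_k$ we have determined the price only within a factor of two, and the gain in Lemma 4 is positive but may be very small. The hard MDPs come from compactness, so we have no bound on their size, their reward range, or the horizon that they need. Finally, the policy of Lemma 1 comes from a fixed-point theorem, and we do not know whether it can be found efficiently.
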